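# On Separating Selection from Influence in Sparse Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound algorithms for learning a Relational Causal Model (RCM) take the skeleton as given. In many domains, however, attributes determine which links exist (selection), links transmit the effects of attributes (influence), and hidden traits affect both. We show that selection and influence can be separated in one snapshot, with the causal order unknown, even when the outcome is itself a cause of the links. We assume finite-valued attributes, mechanisms that satisfy a uniform positivity bound, and dependencies that cross at most one binary many-to-many relationship. Hidden traits are arbitrary, but act directly only on their own entity's attributes and on a sparse random network of potential links. We prove that the effect of attributes on links is identified up to one constant per relationship class. If entities are missing completely at random, or not at all, the effects of local interventions across links are also identified. Both have uniformly consistent estimators. Without hidden traits, the optimal worst-case rate for estimating selection is $\log\log n/\log n$.

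## Introduction

Related entities tend to resemble each other, and the causal question is why. Adolescents may take up smoking because their friends smoke, or they may keep the friends whose habits match their own (Kandel 1978). Hidden traits may also bring them together and dispose them to smoke. These explanations predict different results for an intervention, and all three can operate at once.

RPC, the first constraint-based algorithm for RCMs, reasoned about causes of relationship existence (Maier et al. 2010). It proved liable to orientation errors, and its successor RCD assumed that the skeleton precedes all attributes (Maier et al. 2013). Lee and Honavar (2016a) kept this assumption in RCD-Light, which they proved sound given a conditional independence oracle. Later work gave a complete algorithm under path semantics (Lee and Honavar 2016b) and treated cycles (Ahsan, Arbour, and Zheleva 2022), latent confounders (Negro et al. 2025) and identification of effects (Ejaz and Bareinboim 2026). It too works with given skeletons.

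In network analysis, selection and influence are usually separated by fitting a parametric model to several waves of data (Steglich, Snijders, and Pearson 2010). Shalizi and Thomas (2011) showed that hidden traits confound such analyses. Noel and Nyhan (2011) showed that selective loss of links biases estimates of influence as well. Remedies for hidden traits estimate them from many links per entity (McFowland and Shalizi 2023), use proxies that satisfy a completeness condition (Egami and Tchetgen Tchetgen 2024), or give sensitivity bounds (Clark 2026). Zeleneev (2026) identifies effects of attributes on links by matching entities with equal traits, which again needs many interactions per entity. We know of no earlier nonparametric result that identifies both selection and influence from one network of bounded average degree.

We study RCMs whose dependencies cross at most one relationship, whose mechanisms are uniformly positive, and whose links are chosen by attributes from a sparse hidden network of contacts. Our contributions are: (i) a proof that selection is identified up to scale, and that local influence and its direction are identified when entities are missing completely at random; (ii) an extension to entities that are missing because of attributes that respond to influence; (iii) a uniformly consistent learner that uses one sample and no oracle, with the optimal worst-case rate for selection in the absence of traits and polynomial rates in finite-table families; and (iv) examples showing that three of the assumptions cannot be dropped. The main theorem needs no faithfulness or rank condition.

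The proof rests on the fact that selection contributes one factor per link, whereas influence contributes one bounded factor per entity. To keep track of hidden traits, we use triples whose two flanking elements have the same class. These triples underlie relational bivariate orientation (Maier et al. 2013; Lee and Honavar 2016a). We also borrow neighbors as proxies (Egami and Tchetgen Tchetgen 2024), identification at infinity (Chamberlain 1986), linear maps between equivalent hidden-state models (Jaeger 2000), and squares of glued graphs (Freedman, Lovász, and Schrijver 2007).

## Preliminaries

We use the vocabulary of Lee and Honavar (2016a). A schema lists entity, relationship and attribute classes. A dependency $[I,\dots,I'].X\to[I].Y$ says that the values of $X$ reached along the given relational path are causes of $Y$. A set of dependencies is *acyclic* if the attribute classes can be numbered $1,\dots,T$ with causes before effects.

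We fix a schema whose attribute classes have finite domains and whose relationship classes are binary and many-to-many. A relationship class may join an entity class to itself. A *role* $r$ is a relationship class read from one end, the *tail*, to the other, the *head*. The opposite reading is $\bar r$, and a symmetric class has $\bar r=r$. The *state* of an item is its vector of attribute values. Each relationship class has a known nonempty set of *visible* states, such as those with Exists $=1$.

**Definition 1.** Fix $\varepsilon\in(0,1)$. An *endogenous RCM* has an acyclic set $\mathbf D$ of dependencies, with paths of the form $[I]$, $[E,R]$, $[R,E]$ or $[E,R,E']$. For $n\ge1/\varepsilon$ it generates data as follows.

1. *Traits.* Each entity class has $n$ entities. They receive independent hidden traits from an arbitrary probability space that depends on the class. We write $\pi$ for these measures.
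2. *Contacts.* For each relationship class, each eligible pair of distinct entities independently becomes a *contact* with probability $\kappa_r(u,w)/n$. Here $u,w$ are the traits of the tail and head, and $\kappa_{\bar r}(w,u)=\kappa_r(u,w)$.
3. *Attributes.* These are generated in causal order with independent noise. An attribute of a contact depends only on its causes in $\mathbf D$, symmetrically in the ends if the class is symmetric. An attribute of an entity depends on the entity's trait, its causes within the entity, and a multiset with one entry per contact. An entry gives the role and the values of the causes on that contact and its far end.
4. *Recording.* Each entity in state $x$ is independently recorded with probability $s(x)$. A contact is recorded as a *link* if its state is visible and both ends are recorded. The learner sees only the recorded entities and links, with their states.

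A *labeled link* is a tuple $e=(x,r,\ell,y)$ of a tail state, a role, a visible state and a head state. Its reverse is $\bar e=(y,\bar r,\ell,x)$. The *selection function* $t(e)=t(\bar e)$ is the probability that a contact takes state $\ell$ when its ends are held at $x$ and $y$. We require:

- **(A1)** $0\le\kappa_r\le1/\varepsilon$ and $\int\kappa_r(u,w)\,\pi(dw)\ge\varepsilon$.
- **(A2)** $s\ge\varepsilon$ and $t\ge\varepsilon$. Every value of an entity attribute has conditional probability at least $\varepsilon$, whatever the trait, the causes and the number of contacts.

For example, friendships may form according to early smoking, affect later smoking, and then dissolve according to later smoking, with only the surviving friendships seen. The split between meeting and choosing is familiar from Currarini, Jackson, and Pin (2010). Condition (A2) holds for logistic mechanisms with bounded coefficients applied to averages of causes. It can fail for sums.

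**Definition 2.** An *experiment* specifies a finite tree $\tau$ of entities and contacts, a visible state for each contact, and states for a subset $I$ of the entities. We choose a copy of $\tau$ in the contact network uniformly at random and impose these states by intervention. The *outcome law* is the limit, as $n\to\infty$, of the law of the states of the remaining entities of $\tau$. In a *star experiment*, $\tau$ is a star and $I$ consists of all entities but the center.

**Definition 3.** $X$ *selects* $R$ if $t(e)$ changes, for some labeled link $e$ of $R$, when only the tail's value of $X$ changes. $X$ *influences* $Y$ *along* $r$ if, in some star experiment, changing only the value of $X$ at one leaf reached by $r$ changes the law of the center's $Y$.

If $X$ selects $R$, then $\mathbf D$ contains a dependency from $X$ to an attribute of $R$. If $X$ influences $Y$ along $r$, then $\mathbf D$ contains a dependency across $r$ from $X$ to $Y$ or to an ancestor of $Y$. In that case $X$ precedes $Y$. The converses fail if effects cancel.

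## Densities of an Endogenous RCM

We first describe what one large sample reveals. The *contact tree* of an entity with trait $u$ is a branching process. For each role $r$, the root's contacts form a Poisson process of intensity $\kappa_r(u,w)\pi(dw)$, and each new entity reproduces in the same way.

A *context* is a finite multiset of triples $(r,\ell,y)$ with $\ell$ visible. We write $\{e_1,\dots,e_k\}$ for the context obtained by dropping the tail states of labeled links. Give the root of a contact tree one additional contact for each triple in a context $c$, holding that contact at $\ell$ and its far end at $y$. Let $F_{x,c}(u)$ be the probability that the root takes state $x$. Only the first $T$ generations matter.

Let $F^j_{x,c}$ be the sum of $F_{z,c}$ over the states $z$ that agree with $x$ on classes $1,\dots,j$. Condition (A2) and the order of generation give:

- **(F1)** $F_{x,c}\ge\varepsilon^T$ and $\sum_xF_{x,c}=1$.
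- **(F2)** $F^j_{x,c}$ is unchanged if values of classes $j,\dots,T$ are changed in $c$.

A *system* is any tuple $(\pi,\kappa,t,s,F)$ with the symmetries above, with $s,t\in[\varepsilon,1]$, that satisfies (A1), (F1) and (F2) almost everywhere for some numbering. Every endogenous RCM yields a system. We put $\omega_{x,c}=s(x)F_{x,c}$, so that $\varepsilon^{T+1}\le\omega_{x,c}\le1$ for every $c$.

A *configuration* $\Pi$ is a finite tree with a state $x_v$ on each entity and a visible state on each link. Let $c_v$ be the context formed by the links of $\Pi$ at $v$. The *density* of $\Pi$ is

$$\rho(\Pi)=\prod_{e}t(e)\int\prod_v\omega_{x_v,c_v}(u_v)\prod_{vw}\kappa(u_v,u_w)\,d\pi,\tag{1}$$

where each link appears once, with the kernel of its role. Let $N(\Pi)$ count the injective maps of $\Pi$ into the data that preserve classes, links and states. The image may have further links.

**Lemma 1 (Densities).** *There is a constant $B$, depending only on the schema and $\varepsilon$, such that in every endogenous RCM and for every configuration with $k$ entities,*

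$$\mathbb E\big(N(\Pi)/n-\rho(\Pi)\big)^2\le(2k)^{Bk}/n.$$

*The outcome law of an experiment gives the states $(x_v)_{v\notin I}$ the probability*

$$\frac{\int\prod_{v\notin I}F_{x_v,c_v}(u_v)\prod_{vw}\kappa(u_v,u_w)\,d\pi}{\int\prod_{vw}\kappa(u_v,u_w)\,d\pi}.\tag{2}$$

*Proof.* See the Appendix. □

We use (2) to define outcome laws for all systems. By (A1), its denominator is at least $\varepsilon^{k-1}$ when $\tau$ has $k$ entities. The learner need not know $n$, so we call two systems *equivalent* if $\rho=\gamma\rho'$ for a constant $\gamma>0$.

## Identifying Selection and Influence

The argument has three phases. Phase I shows that what a link reveals about a hidden trait does not depend on the link's labels. Phase II matches this information between two equivalent systems. Phase III shows that the matching determines selection and influence.

### Phase I: What a Link Reveals About a Trait

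Let $(K_r\psi)(u)=\int\kappa_r(u,w)\psi(w)\,\pi(dw)$. This operator is bounded from $L^2$ to $L^\infty$, and its adjoint on $L^2$ is $K_{\bar r}$. A function written in a product of operators acts by multiplication. The next lemma uses the iteration of Landweber (1951).

**Lemma 2 (Recovery).** *Let $a,b$ be functions bounded between positive constants, and let $S=K_r\,a\,K_{\bar r}\,b$. If $\varphi=K_r\psi$ with $\psi\in L^2$, then $\varphi$ is a limit in $L^\infty$ of linear combinations of $S\varphi,S^2\varphi,\dots$*

*Proof.* Put $A=b^{1/2}K_ra^{1/2}$ and choose $C>\|A\|^2$. Since $SK_r=K_ra^{1/2}A^*Aa^{-1/2}$,

$$(1-S/C)^m\varphi=K_ra^{1/2}(1-A^*A/C)^ma^{-1/2}\psi.$$

By the spectral theorem, $(1-A^*A/C)^m$ converges strongly on $L^2$ to the projection onto $\ker A=\ker(K_ra^{1/2})$. The right side therefore tends to zero in $L^\infty$. Finally, $\varphi-(1-S/C)^m\varphi$ is a linear combination of $S\varphi,\dots,S^m\varphi$. □

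A *branch* at $e=(x,r,\ell,y)$ consists of the link $e$ and the part of a configuration on its head side. Suppose the head has further links $e_1,\dots,e_k$, read with tail $y$, where $k\ge0$. The branch's *message* is defined recursively from the messages $m_i$ of the branches at the $e_i$:

$$m=t(e)\,K_r\big(\omega_{y,\{\bar e,e_1,\dots,e_k\}}\,m_1\cdots m_k\big).\tag{3}$$

Any branches at labeled links $e_1,\dots,e_k$ with a common tail state $x$ can be joined into a configuration. By (1), its density is

$$\int\omega_{x,\{e_1,\dots,e_k\}}\,m_1\cdots m_k\,d\pi.\tag{4}$$

Let $W_e$ be the closed linear span in $L^\infty$ of the messages at $e$. Since $s$ and $t$ are positive scalars, (3) extends by multilinearity and continuity to

$$K_r\big(F_{y,\{\bar e,e_1,\dots,e_k\}}\,\varphi_1\cdots\varphi_k\big)\in W_e\quad\text{for }\varphi_i\in W_{e_i}.\tag{5}$$

**Lemma 3 (Common Message Space).** *The space $W_e$ depends only on the role of $e$.*

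*Proof.* We show by downward induction on $j$ that $W_e=W_f$ whenever $e,f$ have the same role and agree on classes $1,\dots,j$. The case $j=T$ is trivial, and $j=0$ is the lemma.

Assume the claim for some $j\ge1$. Let $e=(x,r,\ell,y)$ and $f$ have the same role and head state, and agree on classes $1,\dots,j-1$. By (F2), the function $a=F^j_{y,\{\bar g,\bar h\}}$ is the same for all $g,h\in\{e,f\}$. By (5),

$$K_r\big(F_{y,\{\bar g,\bar h\}}W_{\bar h}\big)\subseteq W_g.$$

Replace $y$, here and in $g$ and $h$, by any state that agrees with it on classes $1,\dots,j$. The context is unchanged, and by hypothesis so are the two spaces. Summing over these states gives

$$K_r(aW_{\bar h})\subseteq W_g\quad\text{for all }g,h\in\{e,f\}.$$

With $b=F_{x,\{e,e\}}$, (5) also gives $K_{\bar r}(bW_e)\subseteq W_{\bar e}$.

It follows that every positive power of $K_raK_{\bar r}b$ maps $W_e$ into $W_e\cap W_f$. Likewise, every positive power of $K_{\bar r}bK_ra$ maps $W_{\bar f}$ into $W_{\bar e}$. Applying Lemma 2 to the messages at $e$ and at $\bar f$ gives $W_e\subseteq W_f$ and $W_{\bar f}\subseteq W_{\bar e}$. Exchanging $e$ and $f$ turns both inclusions into equalities.

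This proves the claim for $j-1$ when the two links share their head state or their tail state. For a general pair, pass through the link with the head state of the first and the tail and contact states of the second. □

From now on we write $W_r$ for this space.

### Phase II: Matching Two Equivalent Systems

Fix two equivalent systems, and mark the second with primes. Their trait spaces and causal orders may differ.

**Lemma 4 (Isometry).** *For each labeled link $e$ of role $r$, there is a surjective linear isometry $G_e:W_r\to W'_r$ that sends the message of each branch at $e$ to its primed message. Put $\alpha(e)=t'(e)/t(e)$. For $c=\{e_1,\dots,e_k\}$, with all $e_i$ having tail $x$, and $\varphi_i\in W_{e_i}$,*

$$\int\omega_{x,c}\prod_i\varphi_i\,d\pi=\gamma\int\omega'_{x,c}\prod_iG_{e_i}\varphi_i\,d\pi'.\tag{6}$$

*For $e$ with head $y$ and $c=\{\bar e,e_1,\dots,e_k\}$, with all $e_i$ having tail $y$,*

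$$G_eK_r\Big(\omega_{y,c}\prod_i\varphi_i\Big)=\alpha(e)\,K'_r\Big(\omega'_{y,c}\prod_iG_{e_i}\varphi_i\Big).\tag{7}$$

*Proof.* Take a finite linear combination of branches at $e$, and let $\varphi,\varphi'$ be the corresponding combinations of messages. Let $x$ be the tail state of $e$, and let $c$ consist of $k$ copies of $e$. Expanding and using (4) gives

$$\int\omega_{x,c}\,\varphi^k\,d\pi=\gamma\int\omega'_{x,c}\,(\varphi')^k\,d\pi'.$$

The weights lie in $[\varepsilon^{T+1},1]$ for every $k$. Taking $k$th roots as $k\to\infty$ through even integers gives $\|\varphi\|_\infty=\|\varphi'\|_\infty$. Thus $\varphi\mapsto\varphi'$ is well defined and extends to an isometry of $W_r$ onto $W'_r$. For messages, (6) and (7) follow from (4) and (3). They extend by multilinearity and continuity. □

**Lemma 5 (Common Tail).** *If $e$ and $f$ have the same role and tail state, then $G_e=G_f$.*

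*Proof.* Let $r$ be the role, $x$ the tail state, and $c=\{e,e,f,f\}$. For $\varphi,\psi\in W_r$, expand the following square and apply (6) to each term:

$$\gamma\int\omega'_{x,c}\big(G_e\varphi\cdot G_f\psi-G_e\psi\cdot G_f\varphi\big)^2d\pi'=\int\omega_{x,c}(\varphi\psi-\psi\varphi)^2d\pi=0.$$

Hence the isometry $H=G_fG_e^{-1}$ satisfies $g\cdot Hh=h\cdot Hg$ almost everywhere, for all $g,h\in W'_r$. Taking $h=H^{m-1}g$ and using induction gives $g^{m-1}\cdot H^mg=(Hg)^m$. Therefore

$$|Hg|^m\le\|g\|_\infty\,|g|^{m-1}.$$

Letting $m\to\infty$ gives $|Hg|\le|g|$. The same argument applies to $H^{-1}$, so $|Hg|=|g|$.

Now $g\cdot H^2g=(Hg)^2=g^2$ and $|H^2g|=|g|$, so $H^2g=g$. The function $h=g-Hg$ thus satisfies $Hh=-h$. With $\varphi=G_e^{-1}h$, (6) gives

$$0\le\int\omega_{x,\{e,f\}}\,\varphi^2\,d\pi=-\gamma\int\omega'_{x,\{e,f\}}\,h^2\,d\pi'.$$

So $h=0$, and $H$ is the identity. □

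### Phase III: Separating Selection from Influence

We now read one triple from each of its two ends.

**Lemma 6 (Common Head).** *The map $G_e$ depends only on the role of $e$. The ratio $\alpha(e)$ depends only on its relationship class.*

*Proof.* Let $e,f$ have role $r$ and head state $y$. Put $a=\omega_{y,\{\bar e,\bar f\}}$ and $a'=\omega'_{y,\{\bar e,\bar f\}}$. For $\chi\in W_{\bar r}$, two applications of (7) give

$$G_eK_r(a\chi)=\alpha(e)K'_r(a'G_{\bar f}\chi),\qquad G_fK_r(a\chi)=\alpha(f)K'_r(a'G_{\bar e}\chi).$$

By Lemma 5, $G_{\bar e}=G_{\bar f}$. Hence $G_e/\alpha(e)$ and $G_f/\alpha(f)$ agree on $K_r(aW_{\bar r})$.

This subspace is dense in $W_r$. Indeed, let $x$ be the tail state of $e$ and put $b=F_{x,\{e,e\}}$. By (5) and Lemma 3, every positive power of $K_raK_{\bar r}b$ maps $W_r$ into $K_r(aW_{\bar r})$. Lemma 2 then applies to each message.

Thus $G_e/\alpha(e)=G_f/\alpha(f)$ on $W_r$, which is nonzero by (A1). Both $G_e$ and $G_f$ are isometries, so $\alpha(e)=\alpha(f)$ and $G_e=G_f$.

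Together with Lemma 5, this shows that $G_e$ depends only on $r$. Within a role, $\alpha$ depends only on the head state. Since $\alpha(e)=\alpha(\bar e)$, it also depends only on the tail state, and so it is constant. □

**Theorem 1 (Identification).** *Consider two equivalent systems, for example those of two endogenous RCMs with different dependencies, causal orders and trait spaces.*

*(a) For each relationship class $R$ there is $\alpha_R>0$ such that $t'=\alpha_Rt$ on its labeled links. In particular, the same attributes select $R$.*

*(b) If $s'/s$ is constant on each entity class, then every experiment has the same outcome law in both systems. In particular, the same attributes influence each other, in the same directions. This applies whenever entities are missing completely at random in both systems, even at unknown rates.*

*Proof.* Part (a) is Lemma 6. For (b), write $s'/s=\beta_E$ on class $E$, and write $G_r$ for the common isometry of role $r$. Let $r$ belong to $R$ and have head class $E$. Then (7) becomes

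$$G_rK_r\Big(F_{y,c}\prod_i\varphi_i\Big)=\alpha_R\beta_E\,K'_r\Big(F'_{y,c}\prod_iG_{r_i}\varphi_i\Big)$$

for every state $y$ and every context $c$ with roles $\bar r,r_1,\dots,r_k$. The isometries do not depend on $y$. We may therefore sum over $y$ with $c$ fixed, which gives the same identity with $F$ and $F'$ replaced by $1$. Equation (6) likewise holds, with the factor $\gamma\beta_E$, both for the weights $F,F'$ and for the weight $1$.

Integrate the numerator of (2) from the leaves to a root, using these identities at each entity. The result is the primed numerator multiplied by $\gamma$, one $\alpha_R$ per contact and one $\beta_E$ per entity. The denominator acquires the same factor, which cancels. □

Part (a) already allows the loss of entities to depend arbitrarily on their states. Part (b) also extends to some such losses. Call a set of attribute classes of $E$ *responsive* if every nonconstant function of their values has different means in some two experiments on the same star centered in $E$. The empty set is responsive. So is a single binary attribute that is influenced by anything.

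**Corollary 1.** *Suppose that, on each entity class, $s$ and $s'$ depend only on a common set of attribute classes that is responsive in the primed system. If the systems are equivalent, then $s'/s$ is constant on each class and all outcome laws agree.*

*Proof.* Put $g=s'/s$. Divide (6) by $s(x)$ and sum over $x$ with $c$ fixed:

$$\int\prod_i\varphi_i\,d\pi=\gamma\int\sum_xg(x)F'_{x,c}\prod_iG_{r_i}\varphi_i\,d\pi'.$$

By (5), (F1) and Lemma 3, $K'_r1\in W'_r$. Choose $\varphi_i=G_{r_i}^{-1}K'_{r_i}1$. By (2), the right side is the mean of $g$ in the primed star experiment with context $c$, times a positive factor that depends only on the roles. The left side also depends only on the roles. Responsiveness forces $g$ to be constant, and Theorem 1(b) applies. □

## A Consistent Algorithm for Endogenous RCMs

The *signature* of a system is the countable list of the numbers $t(e)$ and $s(x)$ and all integrals $\int\prod_vh_v(u_v)\prod_{vw}\kappa(u_v,u_w)\,d\pi$ over finite trees, where each $h_v$ is $1$ or some $F_{x,c}$. Densities and outcome laws are continuous functions of the signature. So are the *selection ratios* $t(e)/t(f)$, for $e,f$ in one relationship class.

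**Lemma 7 (Compactness).** *For a fixed schema and $\varepsilon$, the set of signatures is compact in the product topology.*

*Proof.* See the Appendix. □

Let $\mathcal K$ be this set, and let $\mathcal K_0$ be its closed subset on which $s$ is constant on each entity class. Enumerate the configurations as $\Pi_1,\Pi_2,\dots$. Put $\bar\rho_i=\rho(\Pi_i)/\rho_0$, where $\rho_0\ge\varepsilon$ is the total density of the one-entity configurations. We compare sequences by $d(a,b)=\sum_i2^{-i}\min(1,|a_i-b_i|)$.

Each relation in Definition 3 says that one of countably many contrasts $\Delta_i$ is nonzero. A contrast is either a selection ratio minus one or a difference of outcome probabilities. The *strength* of the relation is $\sum_i2^{-i}\min(1,|\Delta_i|)$.

**Algorithm 1**

Input: one sample with $N_0$ recorded entities; a class $\mathcal C\in\{\mathcal K,\mathcal K_0\}$; a threshold $\delta_n$.

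1. Set $\hat\rho_i=N(\Pi_i)/N_0$.
2. From a fixed dense sequence in $\mathcal C$, take the first member for which $d(\hat\rho,\bar\rho)$ is within $1/N_0$ of its infimum.
3. Return its selection ratios and, if $\mathcal C=\mathcal K_0$, its outcome laws.
4. Report its selection relations of strength above $\delta_n$. If $\mathcal C=\mathcal K_0$, do the same for influence.

If $N_0=0$, the output is arbitrary.

**Theorem 2 (Consistency).** *Fix the schema and $\varepsilon$. Each ratio and probability returned by Algorithm 1 converges in probability to its true value, uniformly over the endogenous RCMs with signature in $\mathcal C$. If $\delta_n\to0$ slowly enough, the probability of reporting a false relation tends to zero uniformly. In each fixed model, all true relations of the reported kinds are found with probability tending to one.*

*Proof.* Let $\theta$ be a returned quantity or the strength of a reported kind of relation. It is continuous on $\mathcal C$, and by Theorem 1 it is determined by $\bar\rho$. For every $\delta>0$ there is thus $\eta>0$ such that $d(\bar\rho,\bar\rho')<\eta$ implies $|\theta-\theta'|<\delta$. Otherwise, Lemma 7 would yield two equivalent systems with different values of $\theta$.

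By Lemma 1, $d(\hat\rho,\bar\rho)\to0$ and $N_0\to\infty$ in probability, uniformly. The chosen system is within $2d(\hat\rho,\bar\rho)+1/N_0$ of the true one in the metric $d$. This proves uniform consistency.

There are finitely many relations. For $\delta_n\to0$ slowly enough, all their estimated strengths are within $\delta_n$ of the truth with probability tending to one, uniformly. The remaining claims follow. □

**Theorem 3 (Rates).** *Fix $\varepsilon$.*

*(a) For every schema, selection ratios can be estimated with error $O_P(\log\log n/\log n)$, uniformly over endogenous RCMs with one-point trait spaces.*

*(b) If $\varepsilon\le1/8$, there is a schema on which no estimator has a faster uniform rate over these models.*

*(c) Fix a schema and an integer $q$. Consider endogenous RCMs with at most $q$ trait values per class, whose entity mechanisms do not distinguish multiplicities above $q$. For some $\beta>0$, finitely many configuration counts estimate the selection ratios with uniform error $O_P(n^{-\beta})$. If $s$ is constant on each class, the same holds for any fixed experiment.*

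*Proof.* We prove (a) here, and (b) and (c) in the Appendix. Without traits, $\kappa_r$ is a constant $\lambda_R$. Let $\rho_k(e)$ be the density of the star made of $k$ copies of $e=(x,r,\ell,y)$. Put $\nu(e)=\lambda_Rt(e)\omega_{y,\{\bar e\}}$. By (1),

$$\rho_k(e)=\omega_{x,\{e,\dots,e\}}\,\nu(e)^k,\qquad\lambda_Rt(e)=\frac{\nu(e)\nu(\bar e)}{\rho_1(e)}.$$

Consequently,

$$\log\big(\lambda_Rt(e)\big)=\tfrac1k\log\big(\rho_k(e)\rho_k(\bar e)\big)-\log\rho_1(e)+O(1/k).$$

Take $k$ to be a small enough multiple of $\log n/\log\log n$ that $(2k)^{Bk}\le\sqrt n$. The three densities are at least $\varepsilon^{O(k)}=n^{-o(1)}$. By Lemma 1 and Chebyshev's inequality, their empirical versions have relative error at most $n^{-1/8}$ with probability tending to one. The constant $\lambda_R$ cancels in a selection ratio. □

## Summary and Discussion

For the models of Definition 1, the skeleton need not precede the attributes. One snapshot determines, up to scale, how attributes affect links. Under the recording conditions of Theorem 1(b) or Corollary 1, it also determines how attributes act across links. There is no conflict with Shalizi and Thomas (2011). Their graphical argument concerns a few individuals at a time, whereas we use mechanisms shared across configurations of every size.

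Examples 1–3 in the Appendix show that identification can fail in three ways: if positivity is not uniform, if traits enter the mechanisms of contacts, or if a dependency passes through two relationships.

The results have further limits. We do not identify the fraction of contacts that are visible, the effects of population-wide interventions, or dependencies within an entity, which its trait may confound. Algorithm 1 is not computationally efficient, and we give no rate for unrestricted traits. By Theorem 3(b), fast uniform rates require further restrictions on the model. Cardinality constraints and skeletons with many short cycles remain open.

## Appendix

**Proof of Lemma 1.** Constants depend only on the schema and $\varepsilon$. Fix $k$ distinct entities. Condition on their traits and on the presence of the contacts that $\Pi$ requires. Explore all other contacts to depth $T$, as in the branching approximation of Bollobás, Janson, and Riordan (2007).

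When $m$ entities have been discovered, the remaining traits are independent, with densities $1+O(m/n)$ relative to $\pi$. The next entity has a new contact with a discovered one with probability $O(m/n)$. By Le Cam's Poisson approximation, its other new contacts are within total variation $O(m/n)$ of the Poisson processes in a contact tree. The total size of $k$ contact trees of depth $T$ has second moment $O(k^2)$. The exploration can therefore be coupled with $k$ independent contact trees, with failure probability $O(k^2/n)$.

Realize each mechanism as a function of its inputs and independent noise. On these trees, induction over the attribute classes shows that the copy receives the prescribed states exactly when both of the following hold:

- Each entity $v$, run with its contact tree and with the values in $c_v$ held fixed, takes state $x_v$.
- Each contact of the copy, run with its ends held at their prescribed states, takes its prescribed state.

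These events are independent given the $k$ traits. Their probabilities are $F_{x_v,c_v}(u_v)$ and $t(e)$. Recording contributes $\prod_vs(x_v)$.

There are $n^k(1-O(k^2/n))$ choices of entities, and the required contacts have probability $n^{1-k}\prod\kappa$. Hence $\mathbb EN/n=\rho+O(\varepsilon^{-k}k^2/n)$, where $\rho\le\varepsilon^{-k}$.

By the same argument, pairs of disjoint copies contribute $\rho^2+O(\varepsilon^{-2k}k^2/n)$ to $\mathbb EN^2/n^2$. Two copies can overlap in at most $(k+1)^k$ ways. Each union is connected, so its expected count is at most $n\varepsilon^{-2k}$. Combining these bounds proves the first claim.

For an experiment, the calculation is the same with the factors for recording and for imposed states omitted. The expected number of copies that would yield the given outcome, divided by $n$, tends to the numerator of (2). The total number of copies, divided by $n$, tends in $L^2$ to the positive denominator. The first count never exceeds the second, so the expectation of their ratio tends to (2). □

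**Proof of Lemma 7.** We follow the martingale argument of Lovász and Szegedy (2007). Given a sequence of systems, pass to a subsequence with a common numbering on which $s$ and $t$ converge. Enumerate the functions $F_{x,c}$.

The cut norm of a kernel is the supremum of the absolute values of its integrals over measurable rectangles. By the weak regularity lemma (Frieze and Kannan 1999), a bounded kernel is within $\delta$ in cut norm of its average over a partition whose size depends only on $\delta$ and the bound. Refining the partition at most doubles this error.

In each system, choose nested finite partitions of the trait spaces. At level $m$, require that the first $m$ functions vary by at most $1/m$ on each cell, and that every $\kappa_r$ be within $1/m$ of its average in cut norm. Allowing empty cells, we can index the cells by the same finitely branching trees in all systems.

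Along a diagonal subsequence, all cell masses and averages converge. The limiting masses define probability measures on the infinite paths of the indexing trees. The limiting averages form bounded martingales, which converge almost surely and in $L^1$ to functions $\kappa_r$ and $F_{x,c}$. Averaging and these limits preserve the symmetries, (A1), (F1) and (F2). We thus obtain a system.

For a fixed tree integral and large $m$, replacing all factors by their level-$m$ averages changes its value by $O(1/m)$, uniformly over the sequence. For a kernel factor this follows from the cut norm bound, since after fixing the other variables the remaining factors are a bounded function of one end times a bounded function of the other. Hence the signatures converge to that of the limit system. □

**Proof of Theorem 3(b).** Let $R$ join classes $A$ and $B$. The only attributes are $Y\in\{\pm1\}$ on $B$ and Exists on $R$. Take $\kappa=\lambda=1/4$ and $s=1$. Let $L$ be the least integer with $L!\ge8n$, so that $L\sim\log n/\log\log n$. Put $\delta=1/(2L)$. For $\theta=\pm1$, define

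$$t(y)=\tfrac12e^{\theta\delta y},\qquad\mu_k(y)=\frac{e^{-\theta\delta y\min(k,L)}}{2\cosh(\delta\min(k,L))},\qquad p_k(y)=e^\lambda\sum_{j\ge0}\frac{(-\lambda)^j}{j!}\mu_{k+j}(y).$$

An entity of $B$ with $k$ contacts takes value $y$ with probability $p_k(y)$. Each of its contacts then exists with probability $t(y)$.

We have $\sum_yp_k(y)=1$. For fixed $y$, the numbers $\mu_k(y)$ exceed $1/4$ and vary by less than $1/4$. Hence $|p_k-\mu_k|\le e^\lambda(e^\lambda-1)/4<1/8$, and (A2) holds.

First suppose that the number of contacts is a Poisson variable $J$ of mean $\lambda$. Multiplying the two exponential series gives $\mathbb E\,p_{k+J}(y)=\mu_k(y)$. The recorded degree $D$ therefore has factorial moments

$$M_k(y)=\mathbb E\big[D(D-1)\cdots(D-k+1)\mathbf 1_{Y=y}\big]=(\lambda t(y))^k\mu_k(y)\le\lambda^k.$$

For $k\le L$, this equals $(\lambda/2)^k/(2\cosh\delta k)$, independently of $\theta$. Moreover,

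$$\Pr(D=j,Y=y)=\sum_{k\ge j}\frac{(-1)^{k-j}M_k(y)}{j!\,(k-j)!}.$$

The two laws of $(D,Y)$ are thus within total variation $\sum_{k>L}(2\lambda)^k/k!\le1/(16n)$.

The actual number of contacts is binomial. By Le Cam's inequality, it is within total variation $\lambda^2/n=1/(16n)$ of $J$. The $n$ pairs $(D,Y)$ are independent, and given them the sets of neighbors are independent and uniform in both models. So the two laws of the data are within total variation $3/16$.

However, $\log(t(1)/t(-1))=\theta/L$. Every estimator of this quantity errs by at least $1/L$ with probability at least $3/8$ in one of the models. □

**Proof of Theorem 3(c).** There are finitely many structures, and each has a compact semialgebraic set of table parameters. Each $F_{x,c}(u)$ is a sum, over finite contact trees of depth at most $T$, of entire functions of the parameters. On a bounded set of complex parameters, the term for a tree of size $m$ is bounded by $C^m$ times that tree's probability under unit Poisson intensities. The size of a Poisson tree of fixed depth has all exponential moments. The sum therefore converges locally uniformly, and all densities are entire.

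Fix two structures and consider the functions $\rho(\Pi)\rho'_0-\rho'(\Pi)\rho_0$ of their parameters. The ring of real-analytic functions near a compact cube is Noetherian (Frisch 1967). Hence finitely many of these functions have the same common zeros in the parameter set as all of them. Let $Q$ be the sum of their squares.

Let $\theta$ be the target quantity. By Theorem 1, $\theta-\theta'$ vanishes wherever $Q$ does. For analytic functions on a compact semialgebraic set, this implies $|\theta-\theta'|\le CQ^\beta$ for some $C,\beta>0$, by the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4).

Collect these configurations over all pairs of structures, and fit their normalized densities by least squares. Lemma 1 gives $Q=O_P(1/n)$, uniformly, between the fitted and true parameters. □

The following examples use one relationship class $R$ between classes $A$ and $B$, with $s=1$. The attributes $X$ on $A$ and $Y$ on $B$ take values $\pm1$.

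**Example 1 (Positivity must be uniform).** In the construction for Theorem 3(b), take $L=\infty$ and $\delta=1/2$. The series for $p_k(y)$ alternates with decreasing terms, because $\lambda\mu_{k+1}/\mu_k\le e/4<1$. All mechanisms are therefore positive. The moments $M_k(y)$ now agree for all $k$, so by (1) all densities agree. Yet $\log(t(1)/t(-1))$ is $1$ in one model and $-1$ in the other.

**Example 2 (Traits in the mechanism of a contact).** Let $\kappa=1$ and let $X$ be a fair coin. Give $B$ a uniform trait $w=\pm1$, and let a contact exist with probability $(2+xw)/4$. For an entity of $B$, let $\sigma$ be the sum of $X$ over its existing links. Given all links and all values of $X$, the traits are independent, and the odds of $w=1$ tend to $3^\sigma$.

In one model let $Y$ have mean $w/2$. In the other let it have mean $\frac12(3^\sigma-1)/(3^\sigma+1)$. The limiting densities agree, but $X$ influences $Y$ only in the second model.

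**Example 3 (A path through two relationships).** Give $A$ and $B$ uniform traits $u,w=\pm1$, and let $\kappa=1+uw/2$. Every contact is visible and carries a fair coin $Z$. Let $X$ have mean $u/2$. The dependency $[B,R,A,R].Z\to[B].Y$ lets an entity with one neighbor detect whether the two form an isolated pair.

Let $Y$ be a fair coin outside isolated pairs. Inside them, let its mean be $w/2$ in one model and $x/8$ in the other. In an isolated pair, $\mathbb E[w\mid x]$ tends to $x/4$, so the limiting densities agree. In the experiment on one contact with $X$ held at $x$, the mean of $Y$ is $0$ in the first model and $e^{-2}x/8$ in the second.

## References

Ahsan, R.; Arbour, D.; and Zheleva, E. 2022. Relational causal models with cycles: Representation and reasoning. arXiv:2202.10706.

Bierstone, E., and Milman, P. D. 1988. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67:5–42.

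Bollobás, B.; Janson, S.; and Riordan, O. 2007. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31:3–122.

Chamberlain, G. 1986. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32:189–218.

Clark, D. A. 2026. Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

Currarini, S.; Jackson, M. O.; and Pin, P. 2010. Identifying the roles of race-based choice and chance in high school friendship network formation. *PNAS* 107:4857–4861.

Egami, N., and Tchetgen Tchetgen, E. J. 2024. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *Journal of the Royal Statistical Society B* 86:487–511.

Ejaz, A., and Bareinboim, E. 2026. Relational structural causal models. arXiv:2606.14892.

Freedman, M.; Lovász, L.; and Schrijver, A. 2007. Reflection positivity, rank connectivity, and homomorphism of graphs. *Journal of the AMS* 20:37–51.

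Frieze, A., and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica* 19:175–220.

Frisch, J. 1967. Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae* 4:118–138.

Jaeger, H. 2000. Observable operator models for discrete stochastic time series. *Neural Computation* 12:1371–1398.

Kandel, D. B. 1978. Homophily, selection, and socialization in adolescent friendships. *American Journal of Sociology* 84:427–436.

Landweber, L. 1951. An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics* 73:615–624.

Lee, S., and Honavar, V. 2016a. On learning causal models from relational data. In *Proceedings of AAAI*.

Lee, S., and Honavar, V. 2016b. A characterization of Markov equivalence classes of relational causal models under path semantics. In *Proceedings of UAI*, 387–396.

Lovász, L., and Szegedy, B. 2007. Szemerédi's lemma for the analyst. *Geometric and Functional Analysis* 17:252–270.

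Maier, M.; Taylor, B.; Oktay, H.; and Jensen, D. 2010. Learning causal models of relational domains. In *Proceedings of AAAI*, 531–538.

Maier, M.; Marazopoulou, K.; Arbour, D.; and Jensen, D. 2013. A sound and complete algorithm for learning causal models from relational data. In *Proceedings of UAI*, 371–380.

McFowland, E., III, and Shalizi, C. R. 2023. Estimating causal peer influence in homophilous social networks by inferring latent locations. *Journal of the American Statistical Association* 118:707–718.

Negro, M.; Piras, A.; Ahsan, R.; Arbour, D.; and Zheleva, E. 2025. Relational causal discovery with latent confounders. arXiv:2507.01700.

Noel, H., and Nyhan, B. 2011. The "unfriending" problem: The consequences of homophily in friendship retention for causal estimates of social influence. *Social Networks* 33:211–218.

Shalizi, C. R., and Thomas, A. C. 2011. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research* 40:211–239.

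Steglich, C.; Snijders, T. A. B.; and Pearson, M. 2010. Dynamic networks and behavior: Separating selection from influence. *Sociological Methodology* 40:329–393.

Zeleneev, A. 2026. Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
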